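# On the critical size of a coordinated fleet and the value of its foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a road network shared by selfish drivers and by a fleet whose operator minimizes the fleet's travel time. Link delays are smooth, convex and strictly increasing. In the usual equilibrium model the operator takes the drivers' routes as given. We ask what it gains if it can also anticipate their response, randomize, or adapt over time against drivers who have no regret. In every network, at every demand where the Wardrop equilibrium is differentiable, no such strategy beats selfish routing until the fleet reaches a positive critical size. For one origin-destination pair we express the critical share through demand elasticities. The formula is exact if delays are affine, or if no link load decreases with demand. On two-terminal series-parallel networks, the usual equilibrium is optimal among all these strategies at every share. On every other acyclic two-terminal network it can be worse by an arbitrary factor. Finally, the equilibria of a series-parallel network are exactly its Pareto-optimal trade-offs between total delay and total regret.

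## I. Introduction

A ride-hailing platform or a navigation service routes enough vehicles to affect the congestion that they meet. Toso, Parise, Frasca and Kibangou [1] study how the Price of Anarchy (PoA) depends on the share of such a fleet. They give a sufficient condition under which a small fleet changes nothing, and prove that on parallel links a larger fleet does no harm. They leave open a characterization of the threshold, and the case of general networks.

The operator in [1] is myopic: it optimizes against the current routes of the other drivers. A real operator knows that these drivers react. It can plan for their reaction, keep them guessing, or try to steer what they learn. It is therefore unclear whether the threshold, and the PoA curve itself, describe the traffic or only the myopic model. This paper addresses that question.

#### Contribution

We bound the fleet's cost over all strategies at once, for twice differentiable, convex, strictly increasing delays.

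1. *The threshold does not depend on myopia.* Take any network, with any number of origin-destination (OD) pairs, at a demand where the Wardrop equilibrium is differentiable. Every sufficiently small fleet is unable to beat selfish routing (Theorem 1). With one OD pair, the critical share is the reciprocal of the largest of a list of demand elasticities (Theorem 2). This formula is always an upper bound. It is exact under a curvature condition, which holds if delays are affine or if no link load decreases with demand.
2. *The value of foresight obeys a topological dichotomy.* On two-terminal series-parallel networks no strategy beats the myopic equilibrium, at any share (Theorem 3). On every other acyclic two-terminal network, and at every share in $(0,1)$, anticipation can lower both the fleet's delay and the total delay by an arbitrary factor (Theorem 4).
3. *On series-parallel networks, the share parametrizes the efficiency-fairness frontier.* The equilibrium loads are exactly the Pareto optima for total delay and total regret (Theorem 5).

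#### Related work

Equilibria between fleets and individual drivers go back to [2], [3]. Within that model, [4] gives mathematical programs for critical fleet sizes, and [5] proves monotonicity in the share on parallel links. Coalitions do not raise the total delay above its Wardrop value on parallel links [6] or on series-parallel networks [7]. Our Lemma 4 is a form of the nesting property that [8] uses to prove uniqueness of equilibria.

Goldberg and Polpinit [9] conjectured that, on parallel links, a selfish leader facing nonatomic followers does the same as at the Nash equilibrium. The case of two links follows from Wan [10, Theorems 3.1 and 3.2]. Theorem 3 proves the conjecture for convex delays in a stronger form, and Theorem 4 shows where it stops being true. A leader that minimizes the *total* delay faces a different problem, which is NP-hard on parallel links [11] and has its own threshold [12].

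No-regret drivers were studied in [13], and the exploitation of no-regret learners in [14]. In [15] a fleet randomizes in order to win market share, an objective that we do not consider. Trade-offs between delay and other measures of unfairness appear in [16], [17].

Our main tool adds the drivers' regret to the fleet's cost. This is related to gap-function penalties in bilevel programming [18]. The comparison with a frozen selfish load has a precursor in the proof of [1, Proposition 4].

#### Paper organization

Section II describes the model. Section III derives lower and upper bounds on the fleet's cost, and Section IV proves the main theorems. Section V gives two examples, and Section VI concludes.

## II. A routing game with a strategic fleet

The network is a finite directed graph with link set $\mathcal L$ and OD pairs $k\in\mathcal K$. Pair $k$ has a nonempty set $\mathcal P_k$ of simple paths. We write $A_p$ for the incidence vector of path $p$, and $g_p=\langle g,A_p\rangle$ for any link vector $g$. Products of link vectors are componentwise. The loads that serve a demand vector $q\ge0$ form the polytope

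$$\mathcal F(q)=\Big\{\sum_p z_pA_p:\ z\ge0,\ \sum_{p\in\mathcal P_k}z_p=q_k\ \ \forall k\Big\}.$$

The total demand $D$ has positive entries. It splits as $D=D^S+D^C$ between individual drivers and the fleet. Their loads are $x\in\mathcal F(D^S)$ and $y\in\mathcal F(D^C)$, and the aggregate load is $F=x+y$. Note that $\mathcal F(D^S)+\mathcal F(D^C)=\mathcal F(D)$.

If $D^C=\alpha D$, we call $\alpha$ the *fleet share*. A network is *two-terminal* if it has one OD pair and every link lies on one of its paths. The following assumption is in force throughout.

**Assumption 1.** Each delay $d_l:[0,\infty)\to[0,\infty)$ is $C^2$, convex and strictly increasing.

In particular $d_l'(t)>0$ for $t>0$. We do not assume the strong monotonicity used in [1], and the usual quartic delays are allowed.

Let $\theta_k(F)$ be the least delay of a path in $\mathcal P_k$. The total delay is $T(F)=\langle F,d(F)\rangle$, and the fleet's cost is $U^C=\langle y,d(F)\rangle$. The PoA of a load is $T(F)/\min_{\mathcal F(D)}T$.

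Let $W(q)$ be the unique Wardrop load for demand $q$. Put $\lambda_k(q)=\theta_k(W(q))$, and let $\sigma_p(q)=d_p(W(q))-\lambda_k(q)\ge0$ be the *slack* of $p\in\mathcal P_k$. We omit the argument when $q=D$. By routing its vehicles as selfish drivers would, the fleet pays

$$U^0=\langle D^C,\lambda\rangle .$$

**Definition 1 (Equilibrium, as in [1]).** A pair $f^*=(x^*,y^*)$ is an *equilibrium* if $x^*$ minimizes $\langle d(F^*),\cdot\rangle$ on $\mathcal F(D^S)$ and $y^*$ minimizes $\langle m,\cdot\rangle$ on $\mathcal F(D^C)$. Here $m=d(F^*)+y^*d'(F^*)$ is the marginal delay.

Equilibria exist, as solutions of a continuous variational inequality on a polytope.

**Definition 2 (Outcome).** An *outcome* is a probability distribution $\nu$ on $\mathcal F(D^S)\times\mathcal F(D^C)$. The fleet's cost and the individuals' regret are

$$U^C(\nu)=\mathbb E\langle y,d(F)\rangle,\qquad R(\nu)=\max_{\bar x\in\mathcal F(D^S)}\mathbb E\langle x-\bar x,d(F)\rangle .$$

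We set $J(\nu)=U^C(\nu)+R(\nu)$.

For a deterministic outcome, $J$ depends only on the aggregate load:

$$J(F)=T(F)-\langle D^S,\theta(F)\rangle. \tag{1}$$

A lower bound on $J$ applies to equilibria, which have $R=0$, and to each of the following operators.

- *Commitment.* The operator chooses $y$, and the individuals settle at the unique Wardrop response. Then $R=0$. An optimal commitment exists because the response is continuous in $y$.
- *Randomization.* The operator commits to a lottery over $y$, and the individuals minimize expected delay. Again $R=0$.
- *Repeated play.* The operator follows any history-dependent policy, and $\nu$ is the empirical distribution of the first $n$ days. If the individuals use no-regret rules, then $\limsup_{n}R\le0$.
- *Refunds.* The operator also routes the individuals, and repays each one the excess of their delay over the least delay. Its outlay is (1).

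## III. Bounds on the fleet's cost

For $t,w\ge0$ define the nonnegative quantities

$$I_l(t,w)=(t-w)\big(d_l(t)-d_l(w)\big),\qquad B_l(t,w)=d_l(t)-d_l(w)-d_l'(w)(t-w).$$

Let $I(F,\bar F)=\sum_l I_l(F_l,\bar F_l)$. This function is continuous and vanishes only when $F=\bar F$.

**Lemma 1.** *Let $\bar F\in\mathcal F(D)$ and $\bar x\in\mathcal F(D^S)$. Put $\bar y=\bar F-\bar x$, which may have negative entries, and $\bar m=d(\bar F)+\bar y\,d'(\bar F)$. If $\bar F$ minimizes $\langle\bar m,\cdot\rangle$ on $\mathcal F(D)$, then every outcome satisfies*

$$J(\nu)\ge\langle\bar y,d(\bar F)\rangle+\mathbb E\sum_l\big[I_l(F_l,\bar F_l)+\bar y_lB_l(F_l,\bar F_l)\big].$$

*Proof.* By Definition 2, $J(\nu)\ge\mathbb E\langle F-\bar x,d(F)\rangle$. On each link we have the identity

$$(t-\bar x_l)d_l(t)=\bar y_ld_l(\bar F_l)+\bar m_l(t-\bar F_l)+I_l(t,\bar F_l)+\bar y_lB_l(t,\bar F_l).$$

Set $t=F_l$, sum over $l$, and use $\langle\bar m,F-\bar F\rangle\ge0$. ∎

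We will use two choices of $\bar y$. One is the fleet's equilibrium load. The other is the response of the Wardrop load to additional demand, which we now introduce.

**Definition 3.** The demand $D$ is *regular* if $W$ and $\lambda$ are differentiable at $D$. A dot denotes the derivative at $D$ in the direction $D^C$; for example, $\dot W=\nabla W(D)D^C$.

**Lemma 2.** *Almost every demand is regular if all delays are polynomials, or if $d_l'(0)>0$ for all $l$.*

*Proof.* In the first case $W$ and $\lambda$ are semialgebraic, hence differentiable outside a set of lower dimension.

In the second case, write $W(q)=\sum_kq_kw_k$ and $W(\tilde q)=\sum_k\tilde q_k\tilde w_k$, where $w_k$ and $\tilde w_k$ are unit loads of pair $k$ on the respective shortest paths. Let $g=d(W(q))-d(W(\tilde q))$. Then $\langle g,w_k-\tilde w_k\rangle\le0$. Multiplying by $q_k$ and summing gives

$$\langle g,W(q)-W(\tilde q)\rangle\le\sqrt{|\mathcal L|}\,\|g\|\,\|q-\tilde q\|_1 .$$

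On bounded sets each $d_l'$ lies between two positive constants. So $W$ and $\lambda$ are locally Lipschitz, and Rademacher's theorem applies. ∎

Let $D$ be regular. A nonnegative function of the demand that vanishes at $D$, and is differentiable there, has zero gradient at $D$. Therefore

$$W_l=0\Rightarrow\dot W_l=0,\qquad\sigma_p=0\Rightarrow\dot\sigma_p=0. \tag{2}$$

Next let $g$ be any link cost vector, with least path costs $\gamma_k$. The same fact, applied to $q\mapsto\langle g,W(q)\rangle-\langle\gamma,q\rangle$, gives

$$\langle g,W\rangle=\langle\gamma,D\rangle\ \Rightarrow\ \langle g,\dot W\rangle=\langle\gamma,D^C\rangle. \tag{3}$$

In particular $\langle d(W),\dot W\rangle=U^0$. Finally, the vector $\dot d=d'(W)\dot W$ satisfies $\dot d_p=\dot\lambda_k+\dot\sigma_p$ for $p\in\mathcal P_k$.

For a link with $W_l>0$, let $\kappa_l\in[0,\infty]$ be the supremum of the numbers $\kappa$ such that

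$$I_l(t,W_l)\ge\kappa B_l(t,W_l)\quad\text{for }0\le t\le\|D\|_1 .$$

We have $\kappa_l>0$. Indeed, convexity gives $I_l(t,W_l)\ge(t-W_l)^2(d_l(W_l)-d_l(0))/W_l$, while $B_l(t,W_l)=O((t-W_l)^2)$.

**Assumption 2.** $\dot W_l>-\kappa_l$ for every link with $W_l>0$.

**Remark 1.** Assumption 2 holds if $\dot W\ge0$. It also holds for affine delays, where $\kappa_l=\infty$. For a polynomial of degree $r\ge2$ with nonnegative coefficients, $\kappa_l\ge W_l/(r-1)$. To see this, compare for each monomial

$$(u-1)(u^j-1)=(u-1)^2\sum_{i=0}^{j-1}u^i,\qquad u^j-1-j(u-1)=(u-1)^2\sum_{i=0}^{j-2}(j-1-i)u^i,$$

where $u=t/W_l$.

The next lemma gives the matching upper bound. It perturbs the Wardrop load by subsidizing links or by diverting a little flow onto one path.

**Lemma 3.** *Let $D$ be regular. Fix $h\in\mathbb R^{\mathcal L}$, a path $p\in\mathcal P_k$ and $\tau\in\{0,1\}$. Let $F^\varepsilon$ place $\tau\varepsilon$ units on $p$, with the remaining demand at Wardrop equilibrium for the link costs $g^\varepsilon=d(F^\varepsilon)-\varepsilon h$. Then, as $\varepsilon\downarrow0$, we have $F^\varepsilon\to W$ and*

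$$J(F^\varepsilon)\le U^0+\varepsilon\Big[\langle h,W-\dot W\rangle-\min_{x\in\mathcal F(D^S)}\langle h,x\rangle+\tau(\sigma_p+\dot\sigma_p)\Big]+o(\varepsilon).$$

*Proof.* Let $\gamma^\varepsilon$ be the least path costs under $g^\varepsilon$. Put $\sigma_p^\varepsilon=g_p^\varepsilon-\gamma_k^\varepsilon$ and $\Delta=F^\varepsilon-W$. We have $\langle g^\varepsilon,\Delta\rangle\le\tau\varepsilon\sigma_p^\varepsilon$ and $\langle d(W),\Delta\rangle\ge\tau\varepsilon\sigma_p$. Hence

$$I(F^\varepsilon,W)\le\varepsilon\langle h,\Delta\rangle+\tau\varepsilon(\sigma_p^\varepsilon-\sigma_p).$$

The right side is $O(\varepsilon)$, so $F^\varepsilon\to W$. Using the inequality again gives $I(F^\varepsilon,W)=o(\varepsilon)$.

Let $\Pi^\varepsilon$ be the set of shortest paths under $g^\varepsilon$. For small $\varepsilon$ these paths have zero slack at $W$. By (2), it follows that $\langle\dot d,\Delta\rangle=\tau\varepsilon\dot\sigma_p$.

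The pairs (demand, load) that can be routed on $\Pi^\varepsilon$ form a closed cone. This cone contains the pair obtained from $(D,F^\varepsilon)$ by removing the diverted flow, and that pair tends to $(D,W)$. There are finitely many such cones, so for small $\varepsilon$ the cone contains $(D,W)$. Thus $\langle g^\varepsilon,W\rangle=\langle\gamma^\varepsilon,D\rangle$, and (3) gives

$$\langle D^C,\gamma^\varepsilon\rangle=\langle g^\varepsilon,\dot W\rangle=U^0+\tau\varepsilon\dot\sigma_p-\varepsilon\langle h,\dot W\rangle+\sum_l\dot W_lB_l(F^\varepsilon_l,W_l).$$

The last sum is $o(\varepsilon)$, because $\dot W_l\neq0$ implies $W_l>0$ and hence $B_l\le I_l/\kappa_l$. Finally,

$$T(F^\varepsilon)=\langle D,\gamma^\varepsilon\rangle+\tau\varepsilon\sigma_p^\varepsilon+\varepsilon\langle h,F^\varepsilon\rangle,$$

$$\langle D^S,\theta(F^\varepsilon)\rangle\ge\langle D^S,\gamma^\varepsilon\rangle+\varepsilon\min_{x\in\mathcal F(D^S)}\langle h,x\rangle .$$

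Substituting in (1) completes the proof. ∎

## IV. Fleet size, foresight and efficiency

### A. Critical fleet size

Consider the following conditions, which involve only the Wardrop equilibrium and its derivative:

$$W-\dot W\in\mathcal F(D^S), \tag{C1}$$

$$\sigma_p+\dot\sigma_p\ge0\quad\text{for every path }p. \tag{C2}$$

Condition (C1) says that, in the linearized model, removing the fleet's demand leaves a feasible load. Condition (C2) says that adding it a second time opens no shorter path.

**Theorem 1 (Critical size in arbitrary networks).** *Let $D$ be regular.*

1. *If (C1), (C2) and Assumption 2 hold, there is $\rho>0$ such that every outcome satisfies*
$$U^C(\nu)+R(\nu)\ge U^0+\rho\,\mathbb E\,I(F,W). \tag{4}$$
2. *If (C1) or (C2) fails, then $J(F)<U^0$ for some $F\in\mathcal F(D)$.*
3. *The fleet demands $0\le D^C\le D$ that satisfy (C1) and (C2) form a polytope. There is $\delta>0$ such that both conditions and Assumption 2 hold whenever $D^C\le\delta D$.*

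*Proof.* 1) Apply Lemma 1 with $\bar F=W$ and $\bar x=W-\dot W$, which (C1) permits. Then $\bar y=\dot W$, and for $p\in\mathcal P_k$,

$$\bar m_p=\lambda_k+\dot\lambda_k+\sigma_p+\dot\sigma_p .$$

By (C2) and (2), the paths with $\sigma_p=0$ are shortest under $\bar m$. So $W$ minimizes $\langle\bar m,\cdot\rangle$.

On links with $\dot W_l\ge0$ we have $I_l+\dot W_lB_l\ge I_l$. On the others, $I_l+\dot W_lB_l\ge(1+\dot W_l/\kappa_l)I_l$, and this factor is positive by Assumption 2. Since $\langle\dot W,d(W)\rangle=U^0$, (4) follows.

2) If (C2) fails at $p$, use Lemma 3 with $h=0$ and $\tau=1$. If (C1) fails, use it with $\tau=0$ and a vector $h$ that strictly separates $W-\dot W$ from $\mathcal F(D^S)$. In both cases the bracket is negative.

3) The cone $\{(q,F):q\ge0,\ F\in\mathcal F(q)\}$ is finitely generated. It is therefore defined by finitely many linear inequalities $\ell_j\ge0$, and (C1) reads $\ell_j(D,W)-\ell_j(D^C,\dot W)\ge0$. Since $\dot W$ and $\dot\sigma$ are linear in $D^C$, the two conditions define a polytope.

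Each of their inequalities is either strict at $D^C=0$ or, by the zero-gradient property, reads $0\ge0$ for every $D^C$. The inequalities of Assumption 2 are strict at $D^C=0$. ∎

Thus a small fleet can gain no more than the individuals lose through their own regret. If that regret vanishes, then any strategy that does as well as selfish routing produces the Wardrop load. In repeated play this holds in the limit, on all but a vanishing fraction of days.

Part 2 may use refunds. With one OD pair they are unnecessary, and the conditions reduce to a formula. With primes on $W$ and $\sigma$ denoting derivatives in the scalar demand, define

$$\frac1{\alpha^*}=\max\left\{\ \max_{l:\,W_l>0}\frac{D\,W_l'(D)}{W_l},\ \ \max_{p:\,\sigma_p>0}\frac{-D\,\sigma_p'(D)}{\sigma_p}\ \right\}. \tag{5}$$

An empty maximum is ignored. The loads leaving the origin sum to $D$, so the first maximum is at least $1$. Hence $0<\alpha^*\le1$.

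**Theorem 2 (Critical share).** *Consider any two-terminal network with regular demand $D$ and fleet share $\alpha\in(0,1]$.*

1. *If $\alpha\le\alpha^*$ and Assumption 2 holds, then (4) holds and every optimal commitment induces the load $W$.*
2. *If $\alpha>\alpha^*$, then every optimal commitment gives $U^C<U^0$ and $T(F)<T(W)$.*

*Proof.* Let $\varphi_v(q)$ be the distance from the origin to node $v$ under the delays $d(W(q))$. Every link $l=(u,v)$ satisfies $\varphi_v(q)-\varphi_u(q)\le d_l(W_l(q))$, with equality if $W_l(q)>0$. Loaded links have positive delay, so the support of $W$ is acyclic.

The vector $W-\dot W$ obeys flow conservation with value $D^S$, and by (2) it vanishes outside the support of $W$. It therefore belongs to $\mathcal F(D^S)$ exactly when it is nonnegative. Since $\dot W=\alpha DW'(D)$ and $\dot\sigma=\alpha D\sigma'(D)$, conditions (C1) and (C2) together are equivalent to $\alpha\le\alpha^*$. Part 1 now follows from Theorem 1, because some commitment costs $U^0$.

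For part 2 we first show that

$$\dot W_l\le D^C\quad\text{for every }l. \tag{6}$$

For $q>D$, put $\Delta=W(q)-W(D)$ and $\psi=\varphi(q)-\varphi(D)$. For $l=(u,v)$, strict monotonicity of $d_l$ gives $\psi_v>\psi_u$ if $\Delta_l>0$, and $\psi_v<\psi_u$ if $\Delta_l<0$. So the signed flow $\Delta$ always moves toward larger $\psi$.

Suppose that $\Delta_l>0$. Then every link crossing the boundary of $\{w:\psi_w\le\psi_u\}$ contributes nonnegatively to the net outflow of this set. That outflow is at most $q-D$. Hence $\Delta_l\le q-D$, which proves (6).

Now let $\alpha>\alpha^*$. We show that the load $F^\varepsilon$ of Lemma 3 can be induced by a commitment.

*Case 1: (C2) fails at $p$.* Take $h=0$ and $\tau=1$. Assign the $\varepsilon$ diverted units to the fleet. All other flow is on shortest paths and can be split arbitrarily between the classes.

*Case 2: $W_l<\dot W_l$ for some $l$.* Take $\tau=0$, and let $h$ be the indicator of $l$. The bracket in Lemma 3 is at most $W_l-\dot W_l<0$. By (6), $W_l<D^C$, so $F_l^\varepsilon<D^C$ for small $\varepsilon$. We can therefore assign all the flow through $l$ to the fleet. The individuals then use paths that avoid $l$ and are shortest under $d(F^\varepsilon)-\varepsilon h$. Such paths are also shortest under $d(F^\varepsilon)$.

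In both cases $R=0$ and $U^C=J(F^\varepsilon)<U^0$ for small $\varepsilon$. Finally, every commitment satisfies $U^C\ge\alpha D\theta(F)$, so

$$T(F)=U^C+(1-\alpha)D\theta(F)\le U^C/\alpha. \tag{7}$$

Since $U^0=\alpha T(W)$, an optimal commitment has $T(F)<T(W)$. ∎

### B. The value of foresight

We now allow any fleet share. A two-terminal network is *series-parallel* if it is a single link, or is obtained by joining two such networks in series or in parallel.

**Lemma 4.** *At any equilibrium of a series-parallel network with $\alpha>0$, the individuals use only paths of least marginal delay.*

*Proof.* We argue by induction on the construction. The restriction of an equilibrium to a component is an equilibrium of that component. A single link is immediate. In a series composition the fleet crosses both components, and the claim follows from the two inductive hypotheses.

Consider a parallel composition. A component that carries fleet flow has the same least marginal delay as the whole network, so the inductive hypothesis settles it. Suppose that a component carries no fleet flow and that individuals use a path $p$ in it. Let $p'$ be a path used by the fleet. Then $m_p=d_p\le d_{p'}<m_{p'}$, which contradicts the fleet's optimality. ∎

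**Theorem 3 (Foresight has no value).** *Let $f^*$ be an equilibrium of a series-parallel network with $\alpha\in(0,1]$. Every outcome satisfies*

$$U^C(\nu)+R(\nu)\ge U^C(f^*)+\mathbb E\,I(F,F^*). \tag{8}$$

*In particular, the aggregate equilibrium load is unique, $y^*$ is an optimal commitment, and every optimal commitment induces $F^*$.*

*Proof.* By Lemma 4, both classes use paths of least marginal delay, so $F^*$ minimizes $\langle m,\cdot\rangle$ on $\mathcal F(D)$. Apply Lemma 1 with $\bar F=F^*$ and $\bar x=x^*$. The terms $y_l^*B_l$ are nonnegative, which gives (8).

Equilibria and commitments have $R=0$, and the response to $y^*$ is $x^*$. The remaining claims follow. ∎

The bound is attained against any no-regret drivers. If the fleet plays $y^*$ every day, then $R\ge\mathbb E\langle x-x^*,d(F)\rangle\ge\mathbb E\,I(F,F^*)$. So the average cost tends to $U^C(f^*)$.

**Remark 2.** The proof uses the topology only through Lemma 4. Hence (8) holds in *any* network, with any number of OD pairs, at an equilibrium where the fleet uses every path that the individuals use. The opposite inclusion is the one under which [1, Theorem 1] shows that the fleet has no effect.

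**Remark 3.** With several fleets, freeze all of them but one. The shifted delays still satisfy Assumption 1. So on a series-parallel network, every simultaneous equilibrium remains an equilibrium when each fleet anticipates the individuals' response.

**Corollary 1.** *On a series-parallel network with regular demand, the equilibrium PoA satisfies $\mathrm{PoA}(\alpha)=\mathrm{PoA}(0)$ for $\alpha\le\alpha^*$, and $\mathrm{PoA}(\alpha)<\mathrm{PoA}(0)$ for $\alpha>\alpha^*$.*

*Proof.* On such networks every Wardrop link load is nondecreasing in the demand [19, Proposition 3.10], so Assumption 2 holds. Combine Theorems 2 and 3. ∎

Outside this class of networks, Theorem 3 fails even approximately.

**Theorem 4 (Foresight has unbounded value).** *Take an acyclic two-terminal network that is not series-parallel, unit demand, a share $\alpha\in(0,1)$ and a number $M>0$. There are delays satisfying Assumption 1 and an equilibrium at which both $U^C$ and $T$ exceed $M$ times their values under any optimal commitment.*

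*Proof.* We start with the Wheatstone network. Links $1$ and $3$ lead from the origin to nodes $a$ and $b$, respectively. Links $2$ and $4$ lead from $a$ and $b$ to the destination, and link $5$ leads from $a$ to $b$. The paths are *upper* $(1,2)$, *lower* $(3,4)$ and *zigzag* $(1,5,4)$.

Put $\beta=1-\alpha$, and fix $0<\eta<\min\{\alpha/2,\beta/2,1/10\}$. Let the individuals send $\beta/2$ on the upper path and $\beta/2$ on the zigzag. Let the fleet send $\alpha-\eta$ on the upper path and $\eta$ on the lower one. The aggregate load is

$$F^*=\big(1-\eta,\ \ 1-\eta-\beta/2,\ \ \eta,\ \ \eta+\beta/2,\ \ \beta/2\big).$$

For real exponents $n,N\ge2$, take

$$d_1=\Big(\frac t{F_1^*}\Big)^{n},\quad d_2=\frac{2\eta t}{F_2^*},\quad d_3=2+t,\quad d_4=\eta\Big(\frac t{F_4^*}\Big)^{N},\quad d_5=\frac{\eta t}{F_5^*}.$$

At $F^*$ the upper and zigzag paths have delay $1+2\eta$, and the lower path has delay $2+2\eta$. So the individuals are on shortest paths.

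The marginal delays $m_2,m_3,m_5$ do not depend on the exponents, while

$$m_1=1+(\alpha-\eta)n/F_1^*,\qquad m_4=\eta+\eta^2N/F_4^*.$$

For large $n$ we can choose $N\ge2$ with $m_1+m_2=m_3+m_4$, and we also have $m_1+m_5\ge m_3$. The proposed loads are then an equilibrium, with $U^C\ge\alpha$ and $T\ge1$.

Now commit $2\eta$ to the lower path and $\alpha-2\eta$ to the upper path. Whatever the response, $F_1\le1-2\eta$, so $d_1\le\eta$ for large $n$. Also $d_2\le5\eta$, since $F_2^*\ge2/5$. The upper path thus has delay at most $6\eta<2$, and no individual takes the lower path.

If some individuals take the zigzag, then $d_4\le d_2\le5\eta$. Otherwise $F_4=2\eta\le F_4^*$, so $d_4\le\eta$. In both cases the lower path has delay at most $2+7\eta\le3$. This commitment therefore costs at most $6\eta+2\eta\cdot3=12\eta$.

A general acyclic two-terminal network that is not series-parallel contains a subdivision of the Wheatstone network [20]. Add a path from the origin to its first node and a path from its last node to the destination. By acyclicity, these paths meet the subdivision only at those nodes and are disjoint from each other.

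Divide each of the five delays equally among the links that replace it. Give the two added paths linear delays that total at most $\eta$ at unit load. Give every other link the delay $H+t$, where $H$ exceeds all the path delays and marginal delays computed above, including the contributions of the added paths.

The equilibrium and the response to the commitment are unchanged. An optimal commitment therefore has $U^C\le13\eta$, and $T\le13\eta/\alpha$ by (7). Choosing $\eta<\alpha/(13M)$ completes the proof. ∎

### C. The efficiency-fairness frontier

The *total regret* of a load is

$$\Gamma(F)=T(F)-\langle D,\theta(F)\rangle\ge0 .$$

It is the time that vehicles spend in excess of their shortest paths, and it vanishes only at $W$. A load is *Pareto optimal* if no feasible load has weakly smaller $T$ and $\Gamma$, with one of the two strictly smaller.

**Theorem 5 (Frontier).** *On a series-parallel network, for every $\alpha\in[0,1]$, the equilibrium load $F^*(\alpha)$ is the unique minimizer on $\mathcal F(D)$ of*

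$$\alpha\,T(F)+(1-\alpha)\,\Gamma(F). \tag{9}$$

*The Pareto-optimal loads are exactly the loads $F^*(\alpha)$, $\alpha\in[0,1]$. Along this curve $T$ is non-increasing and $\Gamma$ is non-decreasing.*

*Proof.* Expression (9) equals $J(F)$. The first claim follows from (8) when $\alpha>0$, and is immediate when $\alpha=0$. A unique minimizer of (9) is Pareto optimal. Uniqueness and compactness also imply that $F^*(\alpha)$ is continuous in $\alpha$.

Conversely, let $F$ be Pareto optimal. Then $\Gamma(F)\le\Gamma(F^*(1))$, since otherwise $F^*(1)$ would dominate it. By continuity, $\Gamma(F)=\Gamma(F^*(\alpha))$ for some $\alpha$. Pareto optimality gives $T(F)\le T(F^*(\alpha))$. So $F$ minimizes (9) and equals $F^*(\alpha)$.

Finally, let $\alpha_1<\alpha_2$, and let $\Delta T$ and $\Delta\Gamma$ be the changes from $F^*(\alpha_1)$ to $F^*(\alpha_2)$. Minimality gives

$$\alpha_2\Delta T+(1-\alpha_2)\Delta\Gamma\le0\le\alpha_1\Delta T+(1-\alpha_1)\Delta\Gamma .$$

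Comparing the two sides yields $\Delta T\le\Delta\Gamma$. Substituting back gives $\Delta T\le0\le\Delta\Gamma$. ∎

A self-interested fleet therefore produces the load that a planner would choose when weighting delay against regret in the ratio $\alpha:(1-\alpha)$. The monotonicity theorem of [1] is a special case.

The curve stays at the Wardrop load over an interval of shares. The last result shows that, in any network, it cannot do the same at a distinct optimal load.

**Proposition 1.** *In any network, let $D^C=\alpha D$ with $0<\alpha<1$. If the aggregate load $F$ of an equilibrium minimizes $T$, then $F=W$.*

*Proof.* Put $u=x/(1-\alpha)$ and $v=y/\alpha$. Both lie in $\mathcal F(D)$, and $F=(1-\alpha)u+\alpha v$. Write $[a,b]=\sum_ld_l'(F_l)a_lb_l$.

The load $F$ minimizes $\langle c,\cdot\rangle$ for $c=d(F)+Fd'(F)$, so $\langle c,u-v\rangle=0$. Since $d(F)=c-Fd'(F)$, the individuals' condition gives $[F,u-v]\ge0$. Since $m=c-xd'(F)$, the fleet's condition gives $[u,u-v]\le0$. Subtracting yields $\alpha[u-v,u-v]\le0$.

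As $d_l'(F_l)>0$ on the support of $F$, we get $u=v=F$. Hence $F$ uses only shortest paths. ∎

## V. Examples

#### Example 1

Take two parallel links with delays $t$ and $1+t$. For $D>1$ the Wardrop load is $\big((D+1)/2,(D-1)/2\big)$. For $D<1$ the second link is unused and has slack $1-D$. Formula (5) gives

$$\alpha^*=\min\{1,\ |D-1|/D\},\qquad D\neq1 .$$

At $D=10$ the Wardrop load is not optimal. Yet a fleet with 90% of the traffic has no strategy that beats it against no-regret drivers.

#### Example 2

Take the Wheatstone network with $d_1=d_4=2t$, $d_2=d_3=3+t$ and $d_5=t$. For $1<D<6$ the Wardrop flow sends $3(D-1)/5$ on each outer path and $(6-D)/5$ on the zigzag. The load of link 5 decreases with demand, but Theorem 2 is exact because the delays are affine. At $D=5$ it gives $\alpha^*=4/5$ and $U^0=53\alpha$.

For $\alpha\in(4/5,24/25]$, let the fleet commit $12/5+\delta$ to the upper path and the rest to the lower path, with $\delta>0$ small. A direct computation gives

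$$U^C=53\alpha+\Big(9-\frac{45}4\alpha\Big)\delta+\frac{15}4\delta^2<U^0 .$$

The myopic fleet instead splits equally between the outer paths, and the aggregate load remains $W$ throughout this range. So foresight matters outside series-parallel networks even with affine delays, which satisfy the assumptions of [1].

## VI. Conclusion

The threshold observed in [1] is not caused by the operator's myopia. At regular demands it is present in every network, against all the strategies considered here, and it is governed by the response of the Wardrop equilibrium to demand. On series-parallel networks the whole PoA curve is likewise independent of the operator's sophistication, and it traces the optimal trade-offs between delay and regret. No other acyclic two-terminal network guarantees this independence.

Three questions remain open. When Assumption 2 fails, (5) is only known to be an upper bound on the critical share. With several OD pairs, our proof that (C1) and (C2) are necessary allows refunds, and the exact critical size without them is unknown. Finally, we do not know the complexity of finding an optimal commitment in a general two-terminal network.
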